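# Local synchronization in asynchronous randomized Gauss–Seidel methods: An asymptotically sharp delay margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carson and Ma bound the delay $\tau$ tolerated by the asynchronous randomized Gauss–Seidel method in terms of a coupling parameter $\rho$, and they suggest lowering $\rho$ by synchronizing selected pairs of nodes. We determine the worst-case effect of such synchronization in their model, with uniformly random updates and a bounded-delay schedule independent of the updates. Let $\beta\in(0,2)$ be the relaxation parameter, and let $\Gamma\ge1$ be the Schur multiplier norm of the pattern of unsynchronized pairs. Over symmetric positive definite matrices with unit diagonal and any order $n$, the threshold of $\beta\tau\lambda_{\max}/n$ for linear mean-square convergence lies between $(2-\beta)/(\Gamma+6)$ and $4/\Gamma$. For fixed $\beta$, it is asymptotic to $2/\Gamma$ as $\Gamma\to\infty$. Local synchronization of $p$ nodes can therefore lower this threshold from order one to $(4+o(1))/\sqrt p$, and no further. We also show that the coefficient of $\rho\tau$ in the condition of Carson and Ma is optimal whenever synchronization is not transitive. When arbitrary local synchronization is allowed and $\lambda_{\max}=o(n)$, we locate the worst-case critical value of $\rho\tau$ within a factor $3/2$.

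## 1 Introduction

We study relaxation methods for a symmetric positive definite (SPD) system $Ax=b$ whose $n$ unknowns are distributed over $p$ nodes. Asynchronous relaxation, introduced by Chazan and Miranker [3], lets each node work with outdated values instead of waiting for the others. A basic question is how old these values may be before convergence is lost.

For the randomized Gauss–Seidel (RGS) method of Leventhal and Lewis [7], Avron, Druinsky and Gupta [1] proved convergence rates in shared memory. Coleman [5] extended their analysis to residual-weighted sampling. Carson and Ma [2] treated shared and distributed memory together and proved linear convergence in expectation when

$$\beta\bigl(1+2\sqrt{\rho\tau}+2\rho\tau\bigr)<2. \tag{1}$$

Here $\rho$ measures the entries of $A$ that can multiply stale values. Synchronizing two nodes removes their coupling from $\rho$, so it can only relax (1). For this reason, [2, Section 5.1] suggests local synchronization.

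In this paper, we determine what local synchronization does to the true stability threshold, in the worst case over matrices. For every synchronization graph and fixed $\beta$, the tolerable delay is governed by the Schur multiplier norm of the unsynchronized pairs, and we find the exact constant as this norm grows. The effect can be harmful. For one family of matrices with condition number 3, the unsynchronized method with $\beta=1$ converges for every fixed latency. Synchronizing half of the pairs halves $\rho$, yet causes divergence at latency $(4+o(1))\sqrt n$.

We then ask how far (1) can be improved when local synchronization is allowed. The coefficient of $\rho\tau$ cannot be reduced on any graph that is not a disjoint union of cliques. For $\lambda_{\max}=o(n)$, we give a condition without the square root, and examples that match it within a factor $3/2$ for each $\beta$.

The closest earlier lower bound is that of Cheung, Cole and Tao [4]. They stall asynchronous coordinate descent by choosing the reads in response to the sampled coordinates. Our schedules are deterministic, and our asymptotically sharp examples use one constant latency. A condition without a square root appears in [1] for consistent reads in shared memory. One particular Schur multiplier, triangular truncation, enters Oswald's worst-case analysis of cyclic SOR [10]. Patterns of fresh and stale blocks in deterministic sweeps are studied in [12]. Destabilization by added links is also known for oscillator networks [11].

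Section 2 recalls the facts about Schur multipliers that we need, and Section 3 describes the model. Section 4 states and proves the two main theorems. Section 5 applies them to specific matrices and networks.

We write $I_i$ for the $i$-th column of the identity, $\mathbf 1$ for an all-ones vector, and $\circ$ for the entrywise product. The symbols $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_A$ denote the 2-norm, the Frobenius norm and the $A$-norm. The largest 2-norms of a row and of a column of $X$ are $\operatorname{row}(X)$ and $\operatorname{col}(X)$. As in [2], diagonal scaling lets us assume that $A$ has unit diagonal. Then $|A_{ik}|\le1$ and $\lambda:=\lambda_{\max}(A)\le n$.

## 2 Schur multipliers

The Schur multiplier norm of a real matrix $M$ is

$$\gamma_2(M):=\max_{\|Y\|=1}\|M\circ Y\|=\min_{M=UV}\operatorname{row}(U)\operatorname{col}(V), \tag{2}$$

where all matrices are real. The second equality is a classical theorem that goes back to Grothendieck; see [6] for this form. By the first expression, $\gamma_2$ is a norm and does not increase on passing to a submatrix. By the second, it is unchanged when rows or columns are repeated.

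## 3 A model for local synchronization

Node $r$ owns the unknowns in a nonempty set $\Omega_r$, and these sets partition $\{1,\dots,n\}$. A *synchronization graph* $G$ on the nodes joins the pairs that always see each other's current values. We assume throughout that $G$ is not complete. Let $M$ be the adjacency matrix of the complement of $G$, and put

$$\Gamma:=\gamma_2(M)\ge1.$$

Let $B$ be obtained from $A$ by keeping the block $\Omega_r\times\Omega_{r'}$ if $M_{rr'}=1$ and setting it to zero otherwise. This is the matrix $\bar A_{\rm off}$ of [2, Section 5.1], and

$$\rho:=\frac1n\max_i\|BI_i\|_1.$$

Since $B$ is symmetric, $\|B\|\le n\rho$.

**Assumption 1.** The directions $d^{(0)},d^{(1)},\dots$ are independent and uniform on $\{I_1,\dots,I_n\}$.

**Assumption 2.** The updates missing from the unsynchronized data at iteration $j$ form a set $\Phi^-(j)\subseteq\{\max(0,j-\tau),\dots,j-1\}$, where $\tau\ge1$. The *schedule* $\{\Phi^-(j)\}_{j\ge0}$ is deterministic.

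Random schedules independent of the directions are covered by conditioning. The error $e^{(j)}=x^\star-x^{(j)}$ satisfies

$$\begin{aligned}
g^{(j)}&=Ae^{(j)}+\beta B\sum_{k\in\Phi^-(j)}\gamma^{(k)}d^{(k)},\\
\gamma^{(j)}&=(d^{(j)})^\top g^{(j)},\qquad
e^{(j+1)}=e^{(j)}-\beta\gamma^{(j)}d^{(j)}.
\end{aligned}\tag{3}$$

This is the recursion analyzed in [2]. The theorem there is stated for shared memory and for disjoint subdomains, but its proof applies unchanged to the present $B$. Its convention for $\tau$ differs from ours by one. This affects none of our thresholds, since the examples allow arbitrarily large $\tau$.

We speak of *fixed latency* when every $\Phi^-(j)$ is as large as Assumption 2 permits. In this case

$$g^{(j)}=Ae^{(j)}+B\bigl(e^{(j-\tau)}-e^{(j)}\bigr),\qquad e^{(j)}:=e^{(0)}\ \text{ for } j<0. \tag{4}$$

An *instance on $G$* consists of an SPD matrix with unit diagonal, a partition, and a delay bound $\tau$. Put $\mathbb E_j:=\mathbb E\|e^{(j)}\|_A^2$. For a given $\beta$, the instance is *stable* if there are $C$ and $\vartheta<1$ such that $\mathbb E_j\le C\vartheta^j\mathbb E_0$ for all schedules and initial guesses. It *diverges* if $\mathbb E_j$ is unbounded for some schedule and initial guess.

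## 4 Stability analysis

To compare graphs, we need a unit of delay that does not depend on the graph. We therefore define the *delay margin*

$$t^\star(G,\beta):=\inf\Bigl\{\frac{\beta\tau\lambda}{n}:\ \text{the instance on $G$ is not stable}\Bigr\}.$$

**Theorem 1.** *Let $0<\beta<2$, and let Assumptions 1 and 2 hold.*

*(a) For every synchronization graph $G$,*
$$\frac{2-\beta}{\Gamma+6}\le t^\star(G,\beta)\le\frac4\Gamma.$$

*(b) There is a constant $C_\beta$, depending only on $\beta$, such that for $\Gamma>2$,*
$$\frac{2\,(1-C_\beta\Gamma^{-1/3})}{\Gamma+1}\le t^\star(G,\beta)\le\frac{2}{(\sqrt\Gamma-\sqrt2)^2}.$$
*This upper bound is given by instances that diverge under fixed latency. In particular, $t^\star(G,\beta)\sim2/\Gamma$ as $\Gamma\to\infty$ with $\beta$ fixed.*

The second theorem measures the delay by $\rho\tau$, as (1) does.

**Theorem 2.** *Let $0<\beta<2$, and let Assumptions 1 and 2 hold.*

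*(a) Put $\hat\beta:=\beta/(1-\beta\lambda/(2n))$. An instance on any graph is stable if*
$$\hat\beta\,(1+\hat\beta\rho\tau)^2<2\,(1-\hat\beta\rho\tau). \tag{5}$$

*(b) For every $s>\dfrac{2-\beta}{\beta(2+\beta)}$, there are graphs and instances with $\rho\tau\le s$ and arbitrarily small $\lambda/n$ that diverge under fixed latency.*

*(c) If $G$ is not a disjoint union of cliques and $s>1/\beta$, some instance on $G$ with $\rho\tau\le s$ diverges under fixed latency.*

We draw some consequences in Section 4.1 and give the proofs in Sections 4.2 and 4.3.

### 4.1 Discussion of Theorems 1 and 2

Synchronizing disjoint groups of nodes keeps the margin of order one. Overlapping groups can behave very differently.

**Corollary 1.** *Fix $\beta\in(0,2)$. If $G$ is a disjoint union of cliques, in particular if it has no edges, then $t^\star(G,\beta)\ge(2-\beta)/8$. Over all graphs on $p$ nodes,*
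$$\min_G t^\star(G,\beta)=\frac{4+o(1)}{\sqrt p}\qquad(p\to\infty).$$

*Proof.* For disjoint cliques, both $\mathbf 1\mathbf 1^\top$ and $\mathbf 1\mathbf 1^\top-M$ are Gram matrices of unit vectors. Hence $\Gamma\le2$, and Theorem 1(a) applies.

In general, the rows of $2M-\mathbf 1\mathbf 1^\top$ have norm $\sqrt p$, so $\Gamma\le(1+\sqrt p)/2$. The lower bound on the minimum follows from Theorem 1(a) when $\Gamma\le p^{1/4}$ and from Theorem 1(b) otherwise.

For the upper bound, first let $p\equiv1\pmod4$ be prime. Let $C$ be the Paley matrix, whose $(r,r')$ entry is the Legendre symbol of $r-r'$ modulo $p$. It is symmetric, with $C\mathbf 1=0$ and $C^2=pI-\mathbf 1\mathbf 1^\top$. Synchronize the pairs with $C_{rr'}=-1$. Then $M\circ C=M$ has row sums $(p-1)/2$, so $\Gamma\ge(p-1)/(2\sqrt p)$.

For general $p$, use this graph on $p'\le p$ of the nodes, where $p'=(1-o(1))p$ is such a prime. It exists by the prime number theorem for arithmetic progressions. Theorem 1(b) completes the proof. ∎

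**Remark 1 (How far (1) can be improved).** If the term $2\rho\tau$ in (1) had a smaller coefficient, the condition would admit $\beta\rho\tau>1$ for small $\beta$. Theorem 2(c) excludes this, already for three nodes.

As $\lambda/n\to0$, parts (a) and (b) place the worst-case critical value of $\rho\tau$ between

$$s_-(\beta)=\frac{\sqrt{1+4\beta}-1-\beta}{\beta^2}\qquad\text{and}\qquad s_+(\beta)=\frac{2-\beta}{\beta(2+\beta)}.$$

With $y=\beta s_-\in(0,1)$ we have $\beta/2=(1-y)/(1+y)^2$, and therefore

$$\frac{s_+}{s_-}=\frac{3+y}{2+y+y^2}\le\frac32.$$

This ratio tends to 1 as $\beta\to0$.

### 4.2 Proof of Theorem 1

We use the abbreviations

$$\eta:=\beta/n,\qquad t:=\eta\tau\lambda,\qquad a:=\eta\tau\|B\|.$$

The proof has five steps.

1. Step 1 finds the largest possible ratio $\|B\|/\lambda$ on a given graph.
2. Step 2 gives two tests for divergence.
3. Step 3 reduces stability to a bound on a deterministic matrix.
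4. Step 4 proves such a bound with explicit constants.
5. Step 5 shows that, for small $t$, stability persists almost up to $a=1$.

**Step 1: Bounding the stale part of the matrix.**

**Lemma 1.** *Every instance on $G$ satisfies $\|B\|\le\Gamma\lambda/2$, that is, $a\le\Gamma t/2$. Conversely, for $0<\varepsilon<1$ and every integer $m\ge1$, there are a matrix and a partition with*
$$n=2pm,\qquad\lambda=2-\varepsilon,\qquad\lambda_{\max}(B)=\|B\|=(1-\varepsilon)\Gamma.$$

*Proof.* Expand $M$ to an $n\times n$ matrix $\widetilde M$ by repeating rows and columns according to the partition. Its diagonal is zero, so $B=\widetilde M\circ(A-\frac\lambda2I)$. The first claim follows from $\|A-\frac\lambda2I\|\le\lambda/2$ and (2).

For the converse, let $Y$ attain the maximum in (2), and set
$$A=I+(1-\varepsilon)\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
This matrix is SPD with unit diagonal. Give node $r$ the unknowns $r$ and $p+r$. The eigenvalues of $B$ are then $\pm(1-\varepsilon)$ times the singular values of $M\circ Y$. Finally, take the direct sum of $m$ copies. ∎

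**Step 2: Detecting divergence.** Put $\bar e^{(j)}:=\mathbb Ee^{(j)}$. Since $\mathbb E_j\ge\|\bar e^{(j)}\|_A^2$, it is enough to make the mean unbounded.

**Lemma 2.** *Suppose that a unit vector $w$ satisfies $w^\top Bw>0$ and*
$$\sqrt{\eta\tau}\,\bigl(\sqrt{w^\top Bw}-\sqrt{w^\top Aw}\bigr)>1.$$
*Then, under fixed latency, $\bar e^{(j)}$ is unbounded for every $e^{(0)}$ outside a proper subspace.*

*Proof.* For real $\zeta\ge1$, consider the symmetric matrix
$$Q(\zeta)=(\zeta-1)I+\eta A-\eta(1-\zeta^{-\tau})B.$$
Let $y=\sqrt{\eta\tau\,w^\top Aw}$ and $\zeta=1+y/\tau$. Since $\zeta^\tau\ge1+y$,
$$\tau\,w^\top Q(\zeta)w\le\frac{y}{1+y}\Bigl((1+y)^2-\eta\tau\,w^\top Bw\Bigr)<0.$$
As $Q(1)$ is positive definite, $Q(\zeta_0)$ is singular for some $\zeta_0>1$.

Put $\Delta_j=\bar e^{(j+1)}-\bar e^{(j)}$. By (4), we have $\Delta_j=0$ for $j<0$, $\Delta_0=-\eta Ae^{(0)}$, and
$$\Delta_{j+1}-\Delta_j=-\eta A\Delta_j+\eta B(\Delta_j-\Delta_{j-\tau})\qquad(j\ge0).$$
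If the mean is bounded, we may multiply by $\zeta_0^{-j}$ and sum. This gives
$$Q(\zeta_0)\sum_{j\ge0}\zeta_0^{-j}\Delta_j=\zeta_0\Delta_0.$$
Thus $Ae^{(0)}$ lies in the range of $Q(\zeta_0)$, which is a proper subspace. ∎

The second test hides the updates of one sign, an idea used in [4]. We apply it to the mean, so the schedule stays deterministic.

**Lemma 3.** *Every instance with $a>2$ diverges.*

*Proof.* Let $e^{(0)}=w$ be a unit eigenvector of $B$ with eigenvalue $\pm\|B\|$. By (3), the numbers $y_j=w^\top\mathbb Eg^{(j)}$ satisfy
$$y_j=w^\top A\bar e^{(j)}\pm\frac a\tau\sum_{k\in\Phi^-(j)}y_k.$$
The first term does not depend on $\Phi^-(j)$. Compare two choices for this set: all admissible $k$ with $y_k>0$, or all admissible $k$ with $y_k<0$. The two resulting values differ by $\frac a\tau\sum_k|y_k|$, so one choice gives
$$|y_j|\ge\frac a{2\tau}\sum_{k=\max(0,j-\tau)}^{j-1}|y_k|.$$
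Make that choice at every step. Since $y_0>0$, no $y_j$ vanishes. The minimum of $|y_k|$ over $\tau$ consecutive indices then grows by a factor of at least $a/2$ every $\tau$ steps. Hence $w^\top(\bar e^{(j+1)}-\bar e^{(j)})=-\eta y_j$ is unbounded. ∎

**Step 3: Reducing stability to a deterministic estimate.** Following [2], write
$$\gamma^{(j)}d^{(j)}=g^{(j)}/n+\xi^{(j)},$$
where the $\xi^{(j)}$ are martingale differences. Fix a horizon $J$ and stack the vectors with $0\le j<J$ into $g,\xi\in\mathbb R^{Jn}$.

Let $L$ be the $J\times J$ matrix with ones strictly below the diagonal and zeros elsewhere. Let $N_{jk}=1$ if $k\in\Phi^-(j)$, and $N_{jk}=0$ otherwise. Define
$$K=\eta N\otimes B,\qquad Z=I+\eta L\otimes A-K,\qquad F=Z^{-1}-I.$$
The matrix $F$ is strictly block lower triangular. Recursion (3) reads $Zg=\mathbf 1\otimes Ae^{(0)}-n(Z-I)\xi$, so
$$g=\bar g+nF\xi,\qquad\bar g=Z^{-1}(\mathbf 1\otimes Ae^{(0)}). \tag{6}$$
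Since $L+L^\top=\mathbf 1\mathbf 1^\top-I$,
$$\frac{Z+Z^\top}2=I-P+\frac\eta2\mathbf 1\mathbf 1^\top\otimes A,\qquad P:=\frac{K+K^\top}2+\frac\eta2I\otimes A. \tag{7}$$
Each row and column of $N$ has at most $\tau$ ones. Hence $\|K\|\le a$ and $\|P\|\le a+\eta\lambda/2$.

We measure $F$ by $\|F\|_\circ:=\|F\circ F\|^{1/2}$. This is a norm, being the maximum of $(\sum_{i,k}u_iv_kF_{ik}^2)^{1/2}$ over nonnegative unit vectors $u,v$. Bounding $\|F\circ F\|$ by its row and column sums gives
$$\|F\|_\circ^2\le\operatorname{row}(F)\operatorname{col}(F). \tag{8}$$

The next lemma is a time-varying version of the mean-square small-gain argument; compare [9].

**Lemma 4.** *Suppose that $a+\eta\lambda/2<1$, and that $n\|F\|_\circ^2\le\kappa<1$ for all horizons and schedules. Then the instance is stable.*

*Proof.* Here $C$ denotes constants independent of the horizon, the schedule and the initial data. Let $v=\mathbb E[g\circ g]$. For every deterministic vector $w$,
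$$\mathbb E(w^\top\xi^{(k)})^2\le\frac1n\sum_iw_i^2\,\mathbb E(g_i^{(k)})^2.$$
The $\xi^{(k)}$ are uncorrelated, so (6) gives $v\le\bar g\circ\bar g+n(F\circ F)v$ entrywise. Therefore $\|v\|\le\|\bar g\|^2/(1-\kappa)$.

The same argument applies from any time $j_0$, conditionally on the past. Put
$$V_j=\|e^{(j)}\|_A^2+\sum_{k=j-\tau}^{j-1}(\gamma^{(k)})^2,$$
with $\gamma^{(k)}=0$ for $k<0$. The conditional mean solves $Z\bar g=\mathbf 1\otimes Ae^{(j_0)}+\phi$, where $\phi$ collects the missing updates made before $j_0$. Only the first $\tau$ blocks of $\phi$ can be nonzero, and $\|\phi\|^2\le CV_{j_0}$. If $u$ is the sum of the blocks of $\bar g$, then (7) gives
$$(1-a-\eta\lambda/2)\|\bar g\|^2+\frac\eta2\|u\|_A^2\le u^\top Ae^{(j_0)}+\bar g^\top\phi.$$
By Young's inequality, $\|\bar g\|^2\le CV_{j_0}$, and so $\|v\|\le CV_{j_0}$.

Now average over the past, let $J\to\infty$, and use $\mathbb E\|g^{(j)}\|^2=n\,\mathbb E(\gamma^{(j)})^2$. We obtain
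$$\sum_{j\ge j_0}\bigl(\mathbb E(\gamma^{(j)})^2\bigr)^2\le C(\mathbb EV_{j_0})^2.$$
Solving (3) for $Ae^{(j)}$ shows that $\mathbb EV_j\le C\sum_{k=j-\tau}^{j}\mathbb E(\gamma^{(k)})^2$. Hence the tails $T_{j_0}=\sum_{j\ge j_0}(\mathbb EV_j)^2$ satisfy
$$T_{j_0}\le C(\mathbb EV_{j_0})^2=C(T_{j_0}-T_{j_0+1}).$$
They therefore decay geometrically. Finally, $\mathbb E_j^2\le T_j$ and $T_0\le C\,\mathbb E_0^2$. ∎

**Step 4: Estimating the response to one update.**

**Lemma 5.** *Put $\sigma=(1-\eta\lambda/2)^{-1}$ and $c=\min\{t,\beta\rho\tau\}$. The instance is stable if*
$$\beta\,(1+2\sigma c+\sigma^2ac)<2-\eta\lambda-2a. \tag{9}$$

*Proof.* Condition (9) implies $a+\eta\lambda/2<1$. Since $\eta\lambda\le\beta$, it also implies $\eta\lambda<1$.

Let $w\in\mathbb R^{Jn}$ have block $I_i$ at time $k$ and zeros elsewhere. Put $h=Fw$ and $f=Kw$. Both vanish in all blocks up to and including $k$. As $Z(w+h)=w$, we have $(w+h)^\top Z(w+h)=1$. Inserting (7) yields
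$$\sigma^{-1}\|h\|^2\le\frac\eta2+h^\top Kh+h^\top f. \tag{10}$$

We first estimate $h^\top Kh$. Treat blocks beyond the horizon as zero, and put
$$W=\sum_{l=1}^\tau\frac{\tau-l+1}{\tau}\|h^{(k+l)}\|^2.$$
Bound each term $\eta(h^{(j)})^\top Bh^{(j')}$ with $j>j'>k$ by $\frac a{2\tau}(\|h^{(j)}\|^2+\|h^{(j')}\|^2)$. Block $k+l$ occurs in at most $\tau+\min(l-1,\tau)$ terms. Thus
$$h^\top Kh\le a\|h\|^2-\frac a2W. \tag{11}$$
Let $\Pi$ be the projection onto the blocks up to $k+\tau$. By Cauchy–Schwarz,
$$\|\Pi Kh\|^2\le\frac{a^2}\tau\sum_{l=1}^\tau\sum_{l'=1}^{l-1}\|h^{(k+l')}\|^2\le a^2W. \tag{12}$$

We next estimate $h^\top f$. The matrix $S=(I+\eta L\otimes A)^{-1}$ is block lower triangular, and (7) with $K=0$ gives $\|S\|\le\sigma$. Moreover,
$$h=(S-I)w+Sf+SKh,$$
and block $k+l$ of $(S-I)w$ is $-\eta A(I-\eta A)^{l-1}I_i$.

The vector $f=\Pi f$ has at most $\tau$ nonzero blocks, each equal to $\eta u$ with $u=BI_i$. Every entry of $u$ is either zero or the corresponding entry of $AI_i$. Together with $\|AI_i\|^2\le\lambda$, this gives
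$$u^\top AI_i=\|u\|^2\le\min\{\lambda,n\rho\},\qquad\|f\|^2\le\eta c.$$
It also shows that $f^\top(S-I)w+\|f\|^2$ is a sum of at most $\tau$ terms of the form
$$\eta^2u^\top A_lI_i,\qquad A_l:=A\bigl(I-(I-\eta A)^{l-1}\bigr).$$
We have $0\preceq A_l\preceq A$, so the entries of $A_l$ have modulus at most 1. Since $A_l$ commutes with $A$, also $\|A_lI_i\|\le\|AI_i\|$. Hence $u^\top A_lI_i\le\min\{n\rho,\lambda\}$, and the sum is at most $\eta c$.

Using $f^\top SKh=f^\top S\Pi Kh$ and (12), we conclude that
$$\begin{aligned}
h^\top f&\le\eta c+(\sigma-1)\|f\|^2+\sigma a\sqrt W\,\|f\|\\
&\le\sigma\eta c+\frac a2W+\frac a2\sigma^2\eta c.
\end{aligned}\tag{13}$$
When (11) and (13) are inserted into (10), the terms containing $W$ cancel. Thus
$$n\operatorname{col}(F)^2\le\frac{\beta(1+2\sigma c+\sigma^2ac)}{2-\eta\lambda-2a}<1.$$
Transposing $Z$ and reversing the order of the blocks gives the matrix $Z$ of another admissible schedule. The same bound therefore holds for $\operatorname{row}(F)$. Now apply (8) and Lemma 4. ∎

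**Step 5: Obtaining the sharp constant.** Condition (9) requires $a<1-\beta/2$. To approach $a=1$ for every $\beta$, we split $F$ into a main term and corrections. Each correction has small rows or small columns, which suffices by (8).

**Lemma 6.** *Let $0<\delta<1$ and $0<\theta\le1/3$. If $a+\eta\lambda/2\le1-\delta$ and $t\le\theta^4\delta^3$, then*
$$n\|F\|_\circ^2\le\beta\,(2^{-1/2}+3\theta)^2.$$

*Proof.* We repeatedly use
$$\operatorname{col}(XY)\le\|X\|\operatorname{col}(Y),\qquad\operatorname{row}(XY)\le\operatorname{row}(X)\|Y\|.$$
A column of $P$ consists of one block $\frac\eta2AI_i$ and at most $2\tau$ blocks $\frac\eta2BI_i$. Hence $P$ has diagonal entries $\eta/2$, and
$$\operatorname{col}(P)^2\le\frac{\eta^2}4(2\tau+1)\lambda\le\eta t.$$

Put $R=(I-P)^{-1/2}$ and $U=R-I$. For $|y|\le1-\delta$ we have $|(1-y)^{-1/2}-1|\le|y|/\sqrt\delta$. Therefore
$$\|R\|,\|U\|\le\delta^{-1/2},\qquad\operatorname{row}(U)=\operatorname{col}(U)\le\sqrt\eta\,\theta^2\delta. \tag{14}$$
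The symmetric matrix $R^2-I$ equals both $R^2P$ and $P+PR^2P$. The first form gives $\|R^2-I\|_\circ\le\sqrt\eta\,\theta^2$. The second shows that its diagonal entries are at most $\eta(\frac12+\theta^4)$.

Define $X=I-(RZR)^{-1}$. For any vector $w$, the vector $y=(RZR)^{-1}w$ satisfies $w^\top y\ge\|y\|^2$ by (7). Hence $\|w-y\|^2\le w^\top(w-y)$. The same reasoning applies to $Z^\top$, so
$$\|Xw\|^2\le w^\top Xw,\qquad\|X^\top w\|^2\le w^\top Xw. \tag{15}$$
In particular, $\|X\|\le1$.

Now $F=R^2-I-RXR$ has zero diagonal. The diagonal entries of $RXR$ are therefore at most $\eta(\frac12+\theta^4)$. Applying (15) to the columns of $R$ gives
$$\operatorname{col}(XR),\ \operatorname{row}(RX)\le\sqrt\eta\,(2^{-1/2}+\theta^2).$$
Since $X=XR-XU=RX-UX$, it follows from (14) that
$$\operatorname{col}(X),\ \operatorname{row}(X)\le\sqrt\eta\,(2^{-1/2}+2\theta^2)\le\sqrt\eta.$$

Finally, write
$$F=(R^2-I)-X-XU-UXR.$$
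By (8) and (14),
$$\begin{aligned}
\|XU\|_\circ^2&\le\operatorname{row}(X)\|U\|\cdot\operatorname{col}(U)\le\eta\theta^2,\\
\|UXR\|_\circ^2&\le\operatorname{row}(U)\|R\|\cdot\|U\|\operatorname{col}(XR)\le\eta\theta^2.
\end{aligned}$$
Adding the four bounds gives
$$\|F\|_\circ\le\sqrt\eta\,(2^{-1/2}+2\theta+3\theta^2)\le\sqrt\eta\,(2^{-1/2}+3\theta).\qquad∎$$

*Proof of Theorem 1.* For the upper bounds, take the matrices of Lemma 1. They satisfy $t\le2\eta\tau$, and the available values $\eta\tau=\beta\tau/(2pm)$ are dense in $(0,\infty)$. Lemma 3 gives divergence when $\eta\tau(1-\varepsilon)\Gamma>2$. Lemma 2, applied to a top eigenvector of $B$, gives divergence under fixed latency when
$$\sqrt{\eta\tau}\,\bigl(\sqrt{(1-\varepsilon)\Gamma}-\sqrt2\bigr)>1.$$
Letting $\varepsilon\to0$ proves both upper bounds.

For the lower bounds, recall that $a\le\Gamma t/2$ and $\eta\lambda\le t$. Suppose first that $(\Gamma+6)t<2-\beta$. Then $t<2/7$, so $\sigma\le7/6$. Also $\beta\sigma<2$ and $\beta a\le\beta(1-\beta/2)\le1/2$. The left side of (9) is thus at most
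$$\beta+5t<2-(\Gamma+1)t\le2-\eta\lambda-2a.$$
Lemma 5 proves the lower bound in (a).

For (b), set
$$\theta=\min\Bigl\{\frac13,\frac{\beta^{-1/2}-2^{-1/2}}4\Bigr\},\qquad C_\beta=(2/\theta^4)^{1/3},\qquad\delta=C_\beta\Gamma^{-1/3}.$$
There is nothing to prove if $\delta\ge1$. Otherwise, let $t\le2(1-\delta)/(\Gamma+1)$. Then $a+\eta\lambda/2\le1-\delta$ and $t\le2/\Gamma=\theta^4\delta^3$. Since $\beta(2^{-1/2}+3\theta)^2<1$, Lemmas 6 and 4 give stability. ∎

### 4.3 Proof of Theorem 2

**Part (a).** We have $a,c\le\beta\rho\tau$ and $\hat\beta=\sigma\beta$. Multiplying (9) by $\sigma$ shows that it follows from (5). Lemma 5 applies.

**Part (b).** In this example, the growth is driven by the sampling noise. Choose $\alpha$ with
$$\frac{2-\beta}{2+\beta}<\alpha<\min\{1,\beta s\}.$$
Then $\frac\beta2+\frac{\beta\alpha}{1-\alpha}>1$. For all sufficiently large integers $q,D\ge2$, it follows that
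$$\Bigl(1-\frac1q\Bigr)\Bigl(\frac\beta2+\frac D{D+1}\,\frac{\beta\alpha}{1-\alpha}\Bigr)>1. \tag{16}$$

Let $n=qm(D+1)$, with one unknown per node. Divide the unknowns into $q$ equal blocks, and each block into $m$ groups of size $D+1$. Synchronize all pairs except those within a group. Take
$$A=(1-\varepsilon)\operatorname{diag}(\mathbf 1\mathbf 1^\top,\dots,\mathbf 1\mathbf 1^\top)+\varepsilon I,\qquad\tau=\Bigl\lfloor\frac\alpha{\eta D}\Bigr\rfloor,$$
with $q$ diagonal blocks. Then $\lambda/n\le1/q$ and $\rho\tau\le s$.

Under fixed latency, $Z^{-1}$ is block Toeplitz. Its blocks satisfy $H_l=0$ for $l<0$, $H_0=I$, and
$$H_l=-\eta A\sum_{k=0}^{l-1}H_k+\eta B\sum_{k=l-\tau}^{l-1}H_k\qquad(l\ge1).$$
The permutations that preserve the block and group structure act transitively, so all columns of $H_l$ have the same norm. Since $H_l$ has $q$ identical diagonal blocks, $\|H_l\|^2\le\|H_l\|_{\mathsf F}^2/q$. Thus
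$$\begin{aligned}
\mathbb E\|H_l\xi^{(k)}\|^2
&=\frac1{n^2}\,\mathbb E\bigl[\|H_l\|_{\mathsf F}^2\|g^{(k)}\|^2-\|H_lg^{(k)}\|^2\bigr]\\
&\ge\frac{1-1/q}{n}\,\|H_l\|_{\mathsf F}^2\,\mathbb E(\gamma^{(k)})^2.
\end{aligned}$$
By (6), the numbers $y_j=\mathbb E(\gamma^{(j)})^2$ satisfy
$$y_j\ge\sum_{l=1}^jw_ly_{j-l},\qquad w_l:=(1-1/q)\|H_l\|_{\mathsf F}^2. \tag{17}$$

We estimate $\sum_{l\ge1}w_l$ at $\varepsilon=0$ as $m\to\infty$. The matrices $A$ and $B$ commute, so we may add the squared eigenvalues $h_l^2$ of $H_l$ over two joint eigenspaces.

*Vectors constant on each block.* This space has dimension $q$. On it, $h_l=-\nu(1-\nu)^{l-1}$ for $1\le l\le\tau$, where $\nu=\beta/q-\eta D$. The contribution of these terms to $\sum_l\|H_l\|_{\mathsf F}^2$ tends to $\beta/(2-\beta/q)\ge\beta/2$.

*Vectors constant on each group and summing to zero on each block.* This space has dimension $q(m-1)$. On it, $A=0$ and
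$$h_l=\varphi\sum_{r=1}^\tau h_{l-r}\quad(l\ge1),\qquad\varphi=\eta D.$$
The sequence is summable because $\tau\varphi\le\alpha<1$. Its autocorrelations $R_k=\sum_lh_lh_{l+k}$ satisfy the Yule–Walker equations
$$R_0=1+\varphi\sum_{r=1}^\tau R_r,\qquad R_k=\varphi\sum_{r=1}^\tau R_{|k-r|}\quad(1\le k\le\tau).$$
For given $R_0$, the last $\tau$ equations define a contraction in the maximum norm. Their unique solution is the constant $R_k=\varphi R_0/(1-(\tau-1)\varphi)$. Hence
$$\sum_{l\ge1}h_l^2=R_0-1\ge\frac{\tau\varphi^2}{1-(\tau-1)\varphi}.$$
After multiplication by $q(m-1)$, the right side tends to $\frac D{D+1}\frac{\beta\alpha}{1-\alpha}$.

By (16), we can fix $m$, a finite $l_0$ and $0<z<1$ such that $\sum_{l=1}^{l_0}w_lz^l>1$. By continuity, this persists for some $\varepsilon>0$, for which $A$ is SPD. Let $e^{(0)}\ne0$, so that $y_0>0$. If $y_j$ were bounded, then $\sum_jy_jz^j$ would be finite and positive, and (17) would make it strictly larger than itself. Thus $y_j$ is unbounded. So is $\mathbb E_j$, because $\beta^2y_j\le2(\mathbb E_j+\mathbb E_{j+1})$.

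**Part (c).** The graph contains three nodes such that the second is adjacent to the first and third, while the first and third are not adjacent. Give the second node $m$ unknowns and every other node one. Let $A=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon I$ on the unknowns of these three nodes, and let $A$ be the identity elsewhere. Then $B$ has two nonzero entries and $n\rho=1-\varepsilon$.

Let $w$ be the unit vector proportional to $(1,-2/m,\dots,-2/m,1)$ on the three nodes and zero elsewhere. Then
$$w^\top Aw=\varepsilon,\qquad w^\top Bw=(1-\varepsilon)\frac m{m+2}.$$
With $\tau=\lfloor sn\rfloor$, we have $\rho\tau\le s$ and $\eta\tau\to\beta s>1$ as $m\to\infty$. Lemma 2 applies for large $m$ and small $\varepsilon$. ∎

## 5 Discussion

### 5.1 Influence of $\rho$

Lowering $\rho$ can destroy convergence for a fixed, well-conditioned matrix. Let $n=p\equiv1\pmod4$ be a large prime, let $C$ be the Paley matrix of Corollary 1, and take
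$$A=I+\frac{C}{2\sqrt n},\qquad\beta=1.$$
The eigenvalues of $A$ are $1/2$, $1$ and $3/2$.

Without synchronization, $B=A-I$ has norm $1/2$. Under fixed latency, (4) gives
$$\mathbb E\|e^{(j+1)}\|^2\le\Bigl(1-\frac1n\Bigr)\mathbb E\|e^{(j)}\|^2+\frac1{4n}\mathbb E\|e^{(j-\tau)}\|^2.$$
The coefficients sum to less than one, so the method converges linearly for every $\tau$. By Corollary 1, it also converges under every schedule when $\tau<n/12$.

Now synchronize the pairs with $A_{ik}<0$. This halves $\rho$. For $w=\mathbf 1/\sqrt n$, we have $w^\top Aw=1$ and $w^\top Bw=(n-1)/(4\sqrt n)$. By Lemma 2, the method diverges for every fixed latency beyond $(4+o(1))\sqrt n$. The synchronization has removed the cancellation between positive and negative entries that kept $\|B\|$ small.

For large delays, $\|B\|$ is the more reliable quantity. Fix $A$, the partition and $G$ with $B\ne0$, and let $\tau\to\infty$ with $a=\beta\tau\|B\|/n$ fixed. Lemma 5 eventually gives stability if $a<1$, and Lemma 3 gives divergence if $a>2$.

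### 5.2 Influence of $G$

Suppose that the nodes form the torus $\mathbb Z_m^d$. Let two nodes be synchronized when their difference lies in a fixed finite symmetric set $Q\subset\mathbb Z^d$ containing $0$. Then $|M|:=(M^2)^{1/2}$ has constant diagonal. In (2), take $Y=\operatorname{sgn}(M)$, $U=Y|M|^{1/2}$ and $V=|M|^{1/2}$. Since $\mathbf 1^\top(M\circ Y)\mathbf 1=\operatorname{tr}|M|$, these choices show that $\Gamma=\operatorname{tr}|M|/p$. Diagonalizing $M$ by the Fourier transform gives
$$\lim_{m\to\infty}\Gamma=1+\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\Bigl|\sum_{k\in Q}e^{\mathrm ik\cdot\omega}\Bigr|\,d\omega.$$

The last term is the Lebesgue constant of $Q$. It has order $(\log R)^d$ for a cube of radius $R$, and order $R^{(d-1)/2}$ for a Euclidean ball of radius $R$ when $d\ge2$; see [8]. On a large three-dimensional torus and for fixed $\beta$, the delay margin therefore has order $(\log R)^{-3}$ for cubes and $R^{-1}$ for balls. These are worst cases over all matrices, including those that couple distant nodes.

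### 5.3 Influence of $\beta$

The table compares the bounds on $\rho\tau$ in the limit $\lambda/n\to0$, with arbitrary local synchronization allowed.

| $\beta$ | Stable below, by (1) | Stable below, by Theorem 2(a) | Can diverge above, by Theorem 2(b) |
|---|---|---|---|
| 0.2 | 2.82 | 3.54 | 4.09 |
| 1 | 0.134 | 0.236 | 0.333 |
| 1.5 | 0.0212 | 0.0648 | 0.0952 |
| 1.9 | 0.00066 | 0.0090 | 0.0135 |

The gain is largest under strong over-relaxation. As $\beta\to2$, condition (1) permits $\rho\tau$ of order $(2-\beta)^2$, whereas the true order in this limit is $2-\beta$.

## 6 Conclusions

Under uniform sampling and independent bounded delays, the worst-case delay margin of a synchronization graph has order $1/\Gamma$ for fixed $\beta$, with asymptotic constant 2. Disjoint synchronized groups keep the margin of order one. Overlapping groups can reduce it by a factor of order $\sqrt p$, even though synchronization never increases $\rho$.

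With overlapping groups, the coefficient of $\rho\tau$ in the condition of [2] is optimal. For $\lambda_{\max}=o(n)$, our bounds on the critical value of $\rho\tau$ still differ by a factor of at most $3/2$, and we have not closed this gap. Our divergence results concern the expected squared error, as does the convergence result of [2]. We do not claim almost sure divergence.
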